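# When Advertising Spills Over: Nearly Tight Approximation Bounds for Joint Advertising and Assortment Optimization Under Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertising campaign rarely affects only one product. We study the joint advertising and assortment problem of Wang, Wang and Tang when a divisible budget is split among campaigns, each campaign may reach many products, and at most $K$ products can be offered. For every efficiently computable, nondecreasing concave response $g$, we give a deterministic polynomial-time $O(\rho_g(\log K))$-approximation, where $\rho_g$ is an explicit function. Under one further computability condition on $g$, the ratio $\rho_g((\log K)^{1-\varepsilon})/100$ is impossible unless NP has quasi-polynomial algorithms. Under this complexity assumption, the best ratio is $(\log K)^{p-o(1)}$ for $g(x)=1+x^p$ with $0<p<1$, and $(1+o(1))\ln\ln K$ for $g(x)=1+\ln(1+x)$. For bounded $g$, it is NP-hard to guarantee a better constant ratio than the one obtained by not advertising at all. We prove a second such classification for campaigns shared by many markets or periods.

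**Keywords:** budget allocation · advertising spillover · assortment optimization · hardness of approximation

## 1 Introduction

A retailer with limited display space must decide which products to offer and how to promote them. The two decisions interact, since advertising changes which products deserve a slot, and advertising that reaches an absent product is wasted. Wang, Wang and Tang [23] formalized this interaction as the joint advertising and assortment optimization problem (JAAOP). Customers follow the multinomial logit (MNL) model, and spending on a product multiplies its preference weight by a concave response $g$. Under a cardinality constraint, they solve the problem for linear $g$. For general $g$ they propose a relaxation without a performance guarantee, and test it on square-root, logarithmic and saturating responses.

In that model, each dollar reaches one product. Retailers, however, buy brand campaigns, keywords and media slots, whose effects spread over products, customer segments and time [9, 12]. The retailer then looks for campaigns whose effects overlap on a set of products small enough to fit on the shelf.

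In this paper, we determine how well this can be done in polynomial time, up to a factor $(\log K)^\varepsilon$ and under standard complexity assumptions. The answer is a formula in $g$. It is attained by a simple principle: plan as if each product benefited only from its strongest campaign.

### 1.1 Summary of Contributions

All results concern responses satisfying Assumption 1 below. We write QP for deterministic time $2^{(\log n)^{O(1)}}$.

- We give one algorithm with ratio $O(\rho_g(\log K))$ in a single market and $O(\sigma_g(\log K))$ in many markets with separate assortments (Theorem 1). The functions $\rho_g$ and $\sigma_g$ are defined in (2).
- Under Assumption 2 and $\mathrm{NP}\not\subseteq\mathrm{QP}$, both ratios are optimal up to a constant and the replacement of $\log K$ by $(\log K)^{1-\varepsilon}$ (Theorem 2). This holds even when all revenues and initial weights are equal.
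- If $\mathrm P\ne\mathrm{NP}$, a constant ratio is achievable exactly when $\rho_g$, respectively $\sigma_g$, is bounded.
- The three responses tested in [23] fall into three different regimes (Table 1). The linear response is trivial in one market and nearly logarithmically hard in many.
- In Appendix A, we carry the single-market bounds over to pricing and to sequential display.

**Table 1.** Ratios for every fixed $\varepsilon>0$. The last lower bound assumes $\mathrm P\ne\mathrm{NP}$. The others assume $\mathrm{NP}\not\subseteq\mathrm{QP}$.

| Response $g(x)$ | Markets | Achievable | Not achievable |
|---|---|---|---|
| $1+x$ | one | $1$ | |
| $1+x$ | many | $O(\log K/\log\log K)$ | $(\log K)^{1-\varepsilon}$ |
| $1+x^p$, $0<p<1$ | one or many | $O((\log K)^p)$ | $(\log K)^{p-\varepsilon}$ |
| $1+\ln(1+x)$ | one or many | $\ln\ln K+O(1)$ | $(1-\varepsilon)\ln\ln K$ |
| bounded, e.g. $2-e^{-x}$ | one or many | $g(\infty)$ | $g(\infty)-\varepsilon$ |

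The upper bounds cover the model of [23]. The lower bounds use spillovers and do not apply to that special case.

## 2 Literature Review

Without advertising, MNL assortment optimization is solvable in polynomial time, with or without a cardinality constraint [21, 22]. It also has a linear formulation in purchase probabilities [7], on which our linear program builds. The monotonicity of optimal revenue in the preference weights appears in [5, 23].

Apart from [23], the closest work is that of Li, Ye, Chen and Xie [15], who combine MNL assortments with discrete marketing-mix decisions. They rule out constant ratios under cardinality constraints and give approximation algorithms with optimal ratios. In our model, spending is divisible and has diminishing returns, so there are no discrete marketing decisions from which to derive hardness. Our question is how approximability depends on the response.

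Another related line studies budget allocation among overlapping channels [1] and concave coverage. There, guarantees are governed by the behavior of a concave function under Poisson noise [16], and matching hardness results are known [4]. Our theorems are similar in spirit. The shelf constraint replaces the Poisson law by a heavy-tailed one, and the ratio can be unbounded.

Finally, several of our tools are borrowed. Max-stable random scaling is used in sketching [2], and our rounding is a derandomized form of rounding with alterations [3]. The reduction starts from the repeated clause–variable game [10, 20]. Padding a game with dummy questions goes back to [11], mixing properties of games are used against size constraints in [13], and replacing a vertex by an expander is due to [19]. Superimposing geometrically growing scales is familiar from unique coverage [8].

## 3 Preliminaries and Problem Formulation

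### 3.1 MNL Model

The products $\mathcal N$ are partitioned into markets $\mathcal N_1,\dots,\mathcal N_T$. A market may be a store, a segment or a period, and an item sold in several markets has one copy in each. Market $k$ has an integer capacity $K_k\ge1$, and $K=\sum_kK_k$. Product $i$ has revenue $r_i>0$, which absorbs the size of its market, and initial weight $v_i>0$. For weights $\mathbf u$, let

$$R(S,\mathbf u)=\frac{\sum_{i\in S}r_iu_i}{1+\sum_{i\in S}u_i},\qquad R_k^*(\mathbf u)=\max_{S\subseteq\mathcal N_k,\ |S|\le K_k}R(S,\mathbf u).$$

All proofs omitted from the main text are in Appendix B.

**Lemma 1.**

(a) *$R_k^*$ is nondecreasing and subadditive, and $R_k^*(\lambda\mathbf u)\le\lambda R_k^*(\mathbf u)$ for $\lambda\ge1$.*

(b) *If $0\le q_i\le u_i$, $\sum_iq_i\le1$ and $\sum_iq_i/u_i\le K_k$, with sums over $\mathcal N_k$, then $\sum_ir_iq_i\le2R_k^*(\mathbf u)$.*

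### 3.2 Joint Advertising and Assortment Optimization with Spillovers

There are $m$ campaigns, and $c_{ij}\ge0$ is the effectiveness of campaign $j$ for product $i$. An advertising strategy $\mathbf x\ge0$ gives product $i$ the *exposure* $z_i(\mathbf x)=\sum_jc_{ij}x_j$ and the weight $u_i(\mathbf x)=v_ig(z_i(\mathbf x))$.

**Definition 1.** *Given a budget $B$, the JAAOP with spillovers asks for a strategy and assortments attaining*

$$\mathrm{OPT}=\mathrm{OPT}(B)=\max\Big\{\sum_kR_k^*(\mathbf u(\mathbf x)):\ \mathbf x\ge0,\ \sum_jx_j\le B\Big\}.$$

One market and a diagonal matrix give the JAAOP of [23]. Carryover is modeled by letting a campaign reach the copies of a product in later periods. An algorithm has *ratio* $\alpha$ if it always earns at least $\mathrm{OPT}/\alpha$.

**Assumption 1.** *The fixed function $g$ is continuous, concave and nondecreasing on $[0,\infty)$, with $g(0)=1$. It can be evaluated to any number of digits in polynomial time.*

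We treat values of $g$ as exact. Rounding them changes revenues by a factor $1+o(1)$, which our constants absorb.

Let $h=g-1$. Concavity implies that $h$ is subadditive and that $h(z)/z$ and $g(z)/z$ are nonincreasing. For positive integers $I$ and $L$, put

$$H_I(y)=\sum_{s=0}^{I-1}2^{-s}h(2^sy),\qquad J=J(L)=1+\lfloor\log_2L\rfloor, \tag{1}$$

$$\rho_g(L)=\sup_{y>0}\frac{g(Ly)}{1+H_L(y)},\qquad \sigma_g(L)=\sup_{y>0}\frac{g(Ly)}{1+H_J(y)}. \tag{2}$$

Then $1\le\rho_g(L)\le\sigma_g(L)\le\sup_yg(Ly)/g(y)\le L$.

To interpret (2), consider a random exposure equal to $2^sy$ with probability $2^{-s-1}$ for $0\le s<L$, and zero otherwise. Its mean is $Ly/2$ and its mean response is $1+H_L(y)/2$. Thus $\rho_g$ measures, up to a constant, the loss from delivering exposure in this uneven way. In $\sigma_g$, exposure above $Ly$ is discarded, because an individual market can saturate.

## 4 Approximation Algorithm

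Throughout this section, $B>0$ and $L=1+\lceil\log_2K\rceil$.

### 4.1 Single-Touch Strategies

Define the *single-touch exposure* $\hat z_i(\mathbf x)=\max_jc_{ij}x_j$ and the weight $\hat u_i(\mathbf x)=v_ig(\hat z_i(\mathbf x))$. Let $\mathrm{OPT}_1$ be the optimum of Definition 1 with $\hat{\mathbf u}$ in place of $\mathbf u$. By Lemma 1, $\mathrm{OPT}_1\le\mathrm{OPT}$.

A maximum can be far smaller than a sum. The next lemma shows that randomly concentrating the budget recovers much of the difference.

**Lemma 2.** *Let $\mathbf x$ be feasible and $|S|\le K$, and put $y_i=z_i(\mathbf x)/L$. There is a random $\hat{\mathbf x}\ge0$ with $\mathbb E\sum_j\hat x_j\le3B$ such that, for all $i\in S$ and $1\le I\le L$,*

$$\mathbb E\,g\big(\min\{\hat z_i(\hat{\mathbf x}),2^{I-1}y_i\}\big)\ge\tfrac18\big(1+H_I(y_i)\big).$$

**Lemma 3.** *We have $\mathrm{OPT}\le32\sigma_g(L)\,\mathrm{OPT}_1$ and $\mathrm{OPT}(B/L)\le32\,\mathrm{OPT}_1$. In one market, $\mathrm{OPT}\le32\rho_g(L)\,\mathrm{OPT}_1$.*

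### 4.2 Solving the Single-Touch Problem

An *option* $o=(j,b)$ spends $b\in\{B/2m,2B/2m,\dots,B\}$ on campaign $j$. It offers product $i$ the weight $w_{io}=v_ig(c_{ij}b)$. The variable $X_o$ selects the option, and $q_{io}$ is the purchase probability of $i$ credited to it.

There are four kinds of *resources*: the budget, the customers of each market $k$, the shelf of each market $k$, and each product $i$. The load $\lambda_{po}$ of option $o$ on resource $p$ is, respectively,

$$\frac{bX_o}{B},\qquad\sum_{i\in\mathcal N_k}q_{io},\qquad\frac1{K_k}\sum_{i\in\mathcal N_k}\frac{q_{io}}{w_{io}},\qquad\frac{q_{io}}{w_{io}}.$$

We use the linear program

$$\begin{aligned}\mathrm{LP}=\max\quad&\sum_{i,o}r_iq_{io}\\ \text{s.t.}\quad&\lambda_{po}\le X_o\quad\forall p,o,\qquad\sum_o\lambda_{po}\le1\quad\forall p,\\&q_{io}\ge0,\qquad0\le X_o\le1.\end{aligned} \tag{3}$$

Given an optimal solution, delete the options with $X_o=0$. Let $\mathcal P(i)$ be the four resources associated with product $i$, and define the multilinear polynomial

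$$\Phi(\boldsymbol\xi)=\sum_{i,o}\frac{r_iq_{io}}{X_o}\,\xi_o\Big[1-\sum_{p\in\mathcal P(i)}\sum_{o'\ne o}\frac{\lambda_{po'}}{X_{o'}}\xi_{o'}\Big]. \tag{4}$$

**Algorithm 1.** Single-Touch Planning

**Input:** weights $\mathbf v$, revenues $\mathbf r$, effectiveness $(c_{ij})$, capacities, budget $B$
**Output:** advertising strategy $\mathbf x$ and one assortment per market

1. Solve (3) and set $\xi_o=X_o/8$.
2. Change the coordinates of $\boldsymbol\xi$ to $0$ or $1$, one at a time, without decreasing $\Phi$.
3. Let $O=\{o:\xi_o=1\}$ and $x_j=\frac12\sum_{(j,b)\in O}b$.
4. In each market, compute an optimal assortment for the true weights $\mathbf u(\mathbf x)$ by [21].

Step 2 is possible because $\Phi$ is affine in each coordinate. Let ALG be the revenue of the output.

**Lemma 4.** *The output is feasible and $\mathrm{ALG}\ge\mathrm{OPT}_1/256$.*

Lemmas 3 and 4 give our first main result. We have not optimized the constant.

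**Theorem 1.** *Under Assumption 1, Algorithm 1 runs in deterministic polynomial time. Its ratio is at most $2^{13}\rho_g(L)$ in one market and $2^{13}\sigma_g(L)$ in general. Moreover, $\mathrm{OPT}(B/L)\le2^{13}\mathrm{ALG}$.*

## 5 Hardness of Approximation

We construct campaigns that act at $L$ scales at once, where $L$ is now a free parameter. A satisfying assignment of a formula makes all scales overlap evenly on $K$ products. For a formula far from satisfiable, exposure is either lost outside the assortment or distributed as unevenly as in (2).

### 5.1 A Labeling Game

We use the following result of Feige [10, Section 2], which rests on Raz's parallel repetition theorem [20]. There are a constant $c>0$ and an NP-hard promise problem on 3-CNF formulas with $N$ variables, in which each clause has three distinct variables and each variable occurs in five clauses. YES formulas are satisfiable. For NO formulas and every $t$, two noncommunicating provers win the following game with probability at most $\eta=2^{-ct}$. The first receives $t$ independent uniform clauses and gives a satisfying assignment for each. The second receives one uniform variable from each of these clauses and gives a bit for each. They win if all $t$ bits agree with the first prover's answer.

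For an integer $w\ge2$, define a bipartite multigraph.

- A left vertex $A$ is a $t\times w$ array of clauses. A label $\alpha$ gives a satisfying assignment for each entry separately.
- A right vertex $V$ is a $t$-tuple of variables. A label is a string $a\in\{0,1\}^t$.
- An edge $e$ at $A$ selects, in each row, a clause and one of its variables. It ends at the tuple of selected variables. The string $\pi_e(\alpha)$ lists their values under $\alpha$.

A labeling *satisfies* $e$ if $\pi_e(\alpha)=a$ for the labels at its ends. The graph is regular on both sides, with left degree $D=(3w)^t$. Let $K$ be its number of edges.

**Lemma 5.** *For a YES formula, some labeling satisfies all edges. For a NO formula, every labeling satisfies at most an $\eta$ fraction.*

A cardinality constraint lets the retailer stock many labels of a few vertices. The next lemma controls this.

**Lemma 6.** *Let $\mathcal T$ contain a $\beta$ fraction of the right vertices. At most a $\kappa\beta^2$ fraction of the left vertices send at least a $1/L$ fraction of their edges into $\mathcal T$, where*

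(a) *$\kappa=2L^2$ if $w\ge2tL^2$;*

(b) *$\kappa=2(tN)^{2\tau}$ with $\tau=\lceil\sqrt{t\ln L}+\sqrt t\,\rceil$ if $w=2$.*

### 5.2 The Campaigns

Put $d=32L^3$. Call $(t,w,L)$ *admissible* if one case of Lemma 6 applies and

$$24\kappa L^2(2d)^L\eta^{1/3}\le1. \tag{5}$$

For every size and every degree $\Delta\ge3$, there is a $\Delta$-regular bipartite multigraph whose nontrivial singular values are at most $2\sqrt{\Delta-1}$ [17]. It can be constructed in deterministic polynomial time [6].

Let $E_V$ be the set of edges at a right vertex $V$. For $s=1,\dots,L$, we thus obtain a doubly stochastic matrix $P_s$ on $E_V\times E_V$, with at most $d^s$ nonzero entries per row, such that

$$\|P_sf\|_2^2\le4d^{-s}\|f\|_2^2\quad\text{whenever }\sum_{e\in E_V}f(e)=0. \tag{6}$$

The products are the pairs $(e,a)$ of an edge and a right label. The campaigns are the pairs $(A,\alpha)$. Spending passes through intermediate *ports*, also indexed by pairs $(e,a)$. Campaign $(A,\alpha)$ divides its spending equally among the $D$ ports $(e,\pi_e(\alpha))$ with $e$ at $A$. If $\varphi(e,a)$ is the total *flow* into a port, the exposure of product $(e',a)$, for $e'\in E_V$, is

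$$z_{(e',a)}=\sum_{s=1}^L\sum_{e\in E_V}\varphi(e,a)P_s(e,e'). \tag{7}$$

This is a nonnegative linear function of $\mathbf x$, so it defines $(c_{ij})$. The budget is $B=Ky$ for a parameter $y>0$. For admissible parameters, the matrix is built in time $N^{O(tw)}$.

**Lemma 7.** *Let $(t,w,L)$ be admissible.*

(a) *For a YES formula, some feasible strategy gives exposure $Ly$ to $K$ products, one for each edge.*

(b) *For a NO formula, every feasible $\mathbf x$ and every set $S$ of at most $K$ products satisfy*

$$\sum_{i\in S}h(z_i(\mathbf x))\le5KH_L(y).$$

*Part (b) holds for every nondecreasing concave $h$ with $h(0)=0$, with $H_L$ defined from that $h$ by (1).*

### 5.3 From Exposure to Revenue

**Lemma 8.** *Let $(t,w,L)$ be admissible and $y,\zeta>0$. The construction extends to instances with total capacity $K$, equal revenues and equal initial weights. Explicit bounds separate their YES and NO optima by the factor*

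$$\frac{g(Ly)}{(1+\zeta)(1+5H_L(y))}\ \text{ in one market},\qquad\frac{g(Ly)}{2(1+15H_J(y))}\ \text{ in many markets}. \tag{8}$$

**Lemma 9.** *For each fixed $L$, there are constants $t,w$ that make $(t,w,L)$ admissible. For each fixed $\varepsilon\in(0,1)$ and all large $N$, there is an admissible triple with $w=2$, $t=(\log N)^{O(1)}$ and $L=\lceil(\log_2K)^{1-\varepsilon}\rceil$.*

When $L$ grows, the reduction must be able to write down a good value of $y$.

**Assumption 2.** *For each supremum in (2), a rational $y$ attaining at least half of it can be computed in time $2^{L^{O(1)}}$.*

**Theorem 2.** *Let $g$ satisfy Assumption 1, and consider polynomial-time algorithms for one market.*

(a) *If $\mathrm P\ne\mathrm{NP}$, then for every fixed $L$, no algorithm has ratio $\rho_g(L)/100$.*

(b) *If Assumption 2 holds and $\mathrm{NP}\not\subseteq\mathrm{QP}$, then for every $\varepsilon\in(0,1)$, no algorithm has ratio $\rho_g(\lceil(\log_2K)^{1-\varepsilon}\rceil)/100$ for all large $K$.*

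*For many markets, both statements hold with $\sigma_g$ in place of $\rho_g$, even if every market has capacity one.*

For $L'\le L$, (2) gives $\rho_g(L)\le(L/L')\rho_g(L')$, and likewise for $\sigma_g$. Hence the bounds in Theorems 1 and 2(b) are within a factor $O((\log K)^\varepsilon)$ of each other. Theorems 1 and 2(a) give the following dichotomy.

**Corollary 1.** *Under Assumption 1 and $\mathrm P\ne\mathrm{NP}$, a constant ratio is achievable in one market if and only if $\rho_g$ is bounded, and in many markets if and only if $\sigma_g$ is bounded.*

**Corollary 2.** *The bounds in Table 1 hold under the assumptions stated there. They do not require Assumption 2.*

## 6 Conclusion

With spillovers and limited shelf space, the response function determines how well advertising and assortments can be planned together. Under the assumptions of Theorem 2, single-touch planning is nearly optimal among efficient methods in the worst case. For logarithmic and bounded responses, we obtain the exact leading term. It remains open to remove the $\varepsilon$ for power responses, and to identify realistic spillover structures that allow better guarantees.

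## Appendix

## A Pricing and Sequential Display

We consider the two extensions in [23], for one market with at most $K$ products offered in total.

**Proposition A.1.** *Theorem 2 holds for one market under either extension, and the ratio $2^{14}\rho_g(1+\lceil\log_2K\rceil)$ is achievable.*

*Proof.* With pricing, product $i$ has weight $e^{q_i-p_i}g(z_i)$, price $p_i$ and cost $d_i$. For given $S$ and $\mathbf x$, the optimal profit is $W(U)$, where $W$ is the Lambert function, $U=\sum_{i\in S}a_ig(z_i)$ and $a_i=e^{q_i-d_i-1}$ [14]. We take the $a_i$ as input.

Run Algorithm 1 with unit revenues and weights proportional to $a_i$, scaled so that the total weight never exceeds one. Revenue is then within a factor two of total weight, so we approximate the maximum of $U$ within the stated ratio. Since $W$ is concave with $W(0)=0$, the ratio carries over to profit. For hardness, $U/(1+U)\le W(U)\le U$, and these are the only revenue bounds used for one market in Lemma 8.

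With sequential display of disjoint sets $S_1,S_2,\dots$, the revenue is

$$\sum_k\frac{\sum_{i\in S_k}r_iu_i}{(1+U_{k-1})(1+U_k)},$$

where $U_k$ is the weight of $S_1\cup\dots\cup S_k$. This is at most twice the largest single-stage revenue of these unions [23, proof of Lemma B.4], which gives the upper bound. For unit revenues, the sum telescopes to the single-stage revenue of the full union, which gives the lower bound. □

## B Omitted Proofs

**Proof of Lemma 1.** For $Z\ge0$,

$$R(S,\mathbf u)\le Z\iff\sum_{i\in S}(r_i-Z)u_i\le Z. \tag{9}$$

Subsets of feasible assortments are feasible. Hence $R_k^*(\mathbf u)\le Z$ if and only if $\sum_{i\in S}(r_i-Z)^+u_i\le Z$ for all feasible $S$, which proves monotonicity. The other two properties hold for each $R(S,\cdot)$, by decreasing denominators, and pass to the maximum.

For (b), the vector $(q_i/u_i)$ is a convex combination of incidence vectors of feasible assortments. With $Z=R_k^*(\mathbf u)$, (9) gives $\sum_i(r_i-Z)q_i\le Z$. Thus $\sum_ir_iq_i\le2Z$. □

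**Proof of Lemma 2.** Write $z_i=z_i(\mathbf x)$. Minimize total spending subject to keeping the exposures in $S$ equal to these values. A basic optimal solution funds at most $K$ campaigns, so we may assume that $\mathbf x$ does.

Let $Y_j$ be independent with $\Pr(Y_j\le y)=e^{-1/y}$ for $y>0$, and set $\hat x_j=x_j\min\{Y_j,4^L\}/L$. The bound on spending follows from

$$\mathbb E\min\{Y_j,4^L\}\le\int_0^{4^L}\min\{1,1/y\}\,dy=1+L\ln4\le3L.$$

Fix $i\in S$. The claim is trivial if $z_i=0$. Otherwise, call $j$ *large* if $c_{ij}x_j\ge2^{-L}z_i$. Since $K2^{-L}\le1/2$, large campaigns supply at least $z_i/2$.

Let $0\le s<L$. A large campaign has $c_{ij}\hat x_j\ge2^sy_i$ whenever $Y_j\ge2^sz_i/(c_{ij}x_j)$, because this threshold is at most $4^L$. By independence,

$$\Pr\big(\hat z_i(\hat{\mathbf x})\ge2^sy_i\big)\ge1-\exp\Big(-\sum_{j\text{ large}}\frac{c_{ij}x_j}{2^sz_i}\Big)\ge1-e^{-2^{-s-1}}\ge2^{-s-2}.$$

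Put $h_s=h(2^sy_i)$ for $s\ge0$, and $h_{-1}=0$. Then

$$\mathbb E\,h\big(\min\{\hat z_i(\hat{\mathbf x}),2^{I-1}y_i\}\big)\ge\sum_{s=0}^{I-1}2^{-s-2}(h_s-h_{s-1})\ge\tfrac18H_I(y_i).$$

Adding one to both sides proves the claim. □

**Proof of Lemma 3.** Let $\hat F(\mathbf x')=\sum_kR_k^*(\hat{\mathbf u}(\mathbf x'))$. Dividing a strategy by $\lambda\ge1$ reduces $\hat F$ by a factor of at most $\lambda$. Hence every $\mathbf x'\ge0$ satisfies

$$\hat F(\mathbf x')\le\Big(1+\frac1B\sum_jx'_j\Big)\mathrm{OPT}_1. \tag{10}$$

Apply Lemma 2 to an optimal strategy $\mathbf x$ and the union of its optimal assortments $S_k$. By (10), $\mathbb E\hat F(\hat{\mathbf x})\le4\,\mathrm{OPT}_1$.

Let $\tilde u_i=\min\{\hat u_i(\hat{\mathbf x}),u_i(\mathbf x)\}$. Since $2^{J-1}\le L$, the case $I=J$ gives $\mathbb E\tilde u_i\ge u_i(\mathbf x)/(8\sigma_g(L))$ for each offered product. By monotonicity,

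$$\hat F(\hat{\mathbf x})\ge\sum_kR(S_k,\tilde{\mathbf u})\ge\sum_k\frac{\sum_{i\in S_k}r_i\tilde u_i}{1+\sum_{i\in S_k}u_i(\mathbf x)}.$$

Taking expectations proves the first claim. For the second, let $\mathbf x^\circ$ be optimal for budget $B/L$. Apply Lemma 2 to $L\mathbf x^\circ$ with $I=1$, and repeat the argument with the weights and assortments of $\mathbf x^\circ$.

In one market, let $Z=\mathrm{OPT}$ and let $(S,\mathbf x)$ be optimal. Every $i\in S$ has $r_i\ge Z$, since otherwise removing $i$ would raise revenue. Define $\Psi(\mathbf x')=\sum_{i\in S}(r_i-Z)\hat u_i(\mathbf x')$. For feasible $\mathbf x'$, (9) and $Z\ge\mathrm{OPT}_1$ give

$$\Psi(\mathbf x')\le\sum_{i\in S}(r_i-\mathrm{OPT}_1)\hat u_i(\mathbf x')\le\mathrm{OPT}_1.$$

Thus (10) also holds for $\Psi$. Lemma 2 with $I=L$ yields

$$4\,\mathrm{OPT}_1\ge\mathbb E\Psi(\hat{\mathbf x})\ge\frac{\sum_{i\in S}(r_i-Z)u_i(\mathbf x)}{8\rho_g(L)}=\frac Z{8\rho_g(L)}.\qquad\square$$

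**Proof of Lemma 4.** Halve an optimal single-touch strategy and round each coordinate up to a positive multiple of $B/2m$. The result is feasible and has single-touch revenue at least $\mathrm{OPT}_1/2$. Set $X_o=1$ for its options, and credit each product's purchase probability to one option that attains its single-touch weight. A purchase probability never exceeds the product's weight, so this solution is feasible for (3). Hence $\mathrm{LP}\ge\mathrm{OPT}_1/2$.

At $\boldsymbol\xi=\mathbf X/8$, every bracket in (4) is at least $1-4/8$. The final vector therefore has $\Phi\ge\mathrm{LP}/16$. Call $(i,o)$ *good* if $o\in O$ and its final bracket is positive. Brackets are at most one, so

$$\sum_{(i,o)\text{ good}}\frac{r_iq_{io}}{X_o}\ge\frac{\mathrm{LP}}{16}>0.$$

If $(i,o)$ is good, then $\lambda_{po}\le X_o$ implies

$$\sum_{o'\in O}\frac{\lambda_{po'}}{X_{o'}}\le2\qquad\forall p\in\mathcal P(i). \tag{11}$$

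Applied to the budget, (11) shows that $\mathbf x$ is feasible. Concavity gives $u_i(\mathbf x)\ge w_{io}/2$ for all $o\in O$. Put $q_i=\frac14\sum_{o:(i,o)\text{ good}}q_{io}/X_o$. Applied to products, customers and shelves, (11) gives the three hypotheses of Lemma 1(b) in every market containing a good pair. In other markets, $q_i=0$. Therefore $\mathrm{ALG}\ge\frac12\sum_ir_iq_i\ge\mathrm{LP}/128$. □

**Proof of Lemma 5.** A satisfying assignment induces a labeling that satisfies all edges. Conversely, a labeling gives strategies for the two provers. The first prover places each received clause in a uniform column of its row and fills the other entries with independent uniform clauses. Both provers answer according to the labeling. The resulting edge is uniform, so they win with probability equal to the fraction of satisfied edges. □

**Proof of Lemma 6.** Call an ordered pair of edges at $A$ *split* if they use different columns in every row. For a uniform $A$ and a uniform split pair at $A$, the two right endpoints are independent and uniform. Let $\gamma$ be the fraction of left vertices described in the lemma, and fix one of them.

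(a) Two independent uniform edges at this vertex both end in $\mathcal T$ with probability at least $1/L^2$. They fail to be split with probability at most $t/w\le1/(2L^2)$. So a uniform split pair has both ends in $\mathcal T$ with probability at least $1/(2L^2)$. Averaging gives $\gamma/(2L^2)\le\beta^2$.

(b) Identify the edges at this vertex with $\{1,\dots,6\}^t$. Let $f$ be the Hamming distance to the set of edges that end in $\mathcal T$. By McDiarmid's inequality [18], each one-sided deviation of $f$ from its mean by at least $r$ has probability at most $e^{-2r^2/t}$. Since $\Pr(f=0)\ge1/L$, we get $\mathbb Ef\le\sqrt{t\ln L}$. Hence $\Pr(f>\tau)\le e^{-2}<1/4$.

Let $\mathcal T^+$ consist of the tuples within Hamming distance $\tau$ of $\mathcal T$. Its density is at most $(tN)^\tau\beta$. Each edge of a uniform split pair is uniform, so both end in $\mathcal T^+$ with probability at least $1/2$. Averaging gives $\gamma/2\le(tN)^{2\tau}\beta^2$. □

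**Proof of Lemma 7.** (a) Take a labeling that satisfies all edges, and spend $Dy$ on $(A,\alpha(A))$ for every $A$. The total is $Ky$. Each port $(e,a(V))$ with $e\in E_V$ receives flow $y$. The matrices $P_s$ are doubly stochastic, so each product $(e,a(V))$ receives exposure $Ly$.

(b) Fix $S$ and $\mathbf x$. Let $S(V,a)=\{e\in E_V:(e,a)\in S\}$. Call $a$ *rich at $V$* if $|S(V,a)|>|E_V|/(2L)$. Call a port $(e,a)$ *rich* if $a$ is rich at the right end of $e$, and *poor* otherwise. Let $\nu(V)$ count the rich labels at $V$. Since $|S|\le K$ and the graph is regular, the average of $\nu$ is at most $2L$.

*Step 1: rich ports.* For a left vertex $A$, let $\theta(A)$ be the largest integer $k\ge0$ such that at least a $1/L$ fraction of its edges end in $\{V:\nu(V)\ge k\}$. Call an edge from $A$ to $V$ *ordinary* if $\nu(V)\le\theta(A)$. Fewer than a $1/L$ fraction of the edges at $A$ are not ordinary.

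For uniform $A$, Markov's inequality and Lemma 6 give $\Pr(\theta\ge k)\le4\kappa L^2/k^2$. With $\Lambda=\lceil\eta^{-1/3}\rceil$, it follows that

$$\mathbb E\big[\theta\,\mathbf 1_{\theta\ge\Lambda}\big]=\Lambda\Pr(\theta\ge\Lambda)+\sum_{k>\Lambda}\Pr(\theta\ge k)\le\frac{8\kappa L^2}\Lambda.$$

Call $A$ *heavy* if it has a label $\alpha$ for which at least a $1/L$ fraction of its edges $e$ are ordinary and have $(e,\pi_e(\alpha))$ rich. Give every heavy vertex such a label, and give every right vertex a uniform rich label if it has one. Label the other vertices arbitrarily.

At a heavy vertex with $\theta<\Lambda$, the expected fraction of satisfied edges is at least $1/(L\Lambda)$. By Lemma 5, such vertices form at most an $\eta L\Lambda$ fraction of the left side. Hence

$$\mathbb E\big[\theta\,\mathbf 1_{\text{heavy}}\big]\le\eta L\Lambda^2+\frac{8\kappa L^2}\Lambda\le12\kappa L^2\eta^{1/3}.$$

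Call a rich port *exceptional* if its edge is ordinary and has a heavy left end. There are at most

$$\sum_{A\text{ heavy}}D\,\theta(A)\le12\kappa L^2\eta^{1/3}K$$

exceptional ports. Each reaches at most $\sum_sd^s\le2d^L$ products. By (5), together they reach at most $K2^{-L}$ products.

Every campaign sends at most a $2/L$ fraction of its spending to rich ports that are not exceptional. Indeed, edges that are not ordinary account for at most $1/L$. Ordinary edges account for nothing at a heavy vertex, and for at most $1/L$ at any other vertex.

*Step 2: poor ports.* Call a poor port $(e,a)$, with $e\in E_V$, *$s$-dense* if $\sum_{e'\in S(V,a)}P_s(e,e')>1/L$. Let $f$ be the indicator of $S(V,a)$ minus its mean on $E_V$. This mean is at most $1/(2L)$, so an $s$-dense port has $(P_sf)(e)>1/(2L)$. Also $\|f\|_2^2\le|S(V,a)|$.

By (6), at most $16L^2d^{-s}|S(V,a)|$ ports belonging to $(V,a)$ are $s$-dense. In total there are at most $16L^2d^{-s}K$ such ports. Define the *height* of a poor port as the largest $s$ for which it is $s$-dense, or zero if there is none.

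*Step 3: adding up.* If a nonnegative vector $(f_i)_{i\in S}$ has sum at most $M$ and at most $k$ nonzero entries, for a real $k>0$, then concavity gives

$$\sum_{i\in S}h(f_i)\le k\,h(M/k). \tag{12}$$

Each pair of a port and a scale in (7) delivers total exposure equal to the flow into the port. We partition these pairs into groups. Since $h$ is subadditive, we may bound the groups separately.

- *Rich ports that are not exceptional, and poor ports at scales above their height.* The former receive flow at most $2B/L$, so they deliver at most $2B$. The latter deliver at most $B/L$ into $S$ at each scale. By (12), the contribution is at most $Kh(3y)\le3KH_L(y)$.

- *Poor ports at the scale $j$ below their height, for a fixed $0\le j<L$.* Each port occurs at most once, so the total exposure is at most $B$. For $j\ge1$, summing over heights shows that the number of products reached is at most
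$$\sum_{s=j+1}^L16L^2d^{-s}K\cdot d^{s-j}\le16L^3d^{-j}K\le2^{-j}K.$$
For $j=0$, at most $K$ products of $S$ are reached. By (12), the contribution is at most $K2^{-j}h(2^jy)$. The sum over $j$ is $KH_L(y)$.

- *Exceptional ports.* They deliver at most $LB$ to at most $K2^{-L}$ products. The contribution is at most
$$K2^{-L}h(L2^Ly)\le KL\,2^{-L}h(2^Ly)\le KH_L(y),$$
because $2^{-s}h(2^sy)$ is nonincreasing in $s$.

The three bounds add up to $5KH_L(y)$. □

**Proof of Lemma 8.** Let all revenues be one. For one market, use capacity $K$ and $v_i=\zeta/(Kg(Ly))$. An assortment of total weight $U$ earns $U/(1+U)\le U$. By Lemma 7, the optimum is at least $\zeta/(1+\zeta)$ for a YES formula. For a NO formula, it is at most $\zeta(1+5H_L(y))/g(Ly)$.

For many markets, let the products sharing an edge form a market of capacity one, and set $v_i=1/g(Ly)$. For a YES formula, the optimum is at least $K/2$. An offered product earns at most

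$$\min\{1,u_i\}=\frac{1+\tilde h(z_i)}{g(Ly)},\qquad\text{where }\tilde h(z)=\min\{h(z),h(Ly)\}.$$

The function $\tilde h$ is concave and nondecreasing. Since $L<2^J$, we have $h(Ly)\le2h(2^{J-1}y)$, and therefore

$$\sum_{s=0}^{L-1}2^{-s}\tilde h(2^sy)\le H_J(y)+2^{1-J}h(Ly)\le3H_J(y).$$

Lemma 7(b), applied to $\tilde h$, bounds the optimum for a NO formula by $K(1+15H_J(y))/g(Ly)$. □

**Proof of Lemma 9.** For fixed $L$, take $w=2tL^2$. Then $\kappa=2L^2$ does not depend on $t$, so (5) holds for a large constant $t$.

For the second claim, take $w=2$, $\gamma=3+1/\varepsilon$ and $t=\lceil(\log_2N)^\gamma\rceil$. The number $K=(6(5N/3)^2)^t$ does not depend on $L$, and $\log K=\Theta(t^{1+1/\gamma})$. The prescribed $L$ is therefore $O(t^{1-\varepsilon^2})$, so $L\log(2d)=o(t)$. Also,

$$\log\kappa=O\big(\sqrt{t\log t}\,\log(tN)\big)=O\big(t^{5/6}\sqrt{\log t}\big)=o(t).$$

Since $\eta^{1/3}=2^{-ct/3}$, (5) holds for large $N$. □

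**Proof of Theorem 2.** Take the parameters of Lemma 9, $\zeta=1$, and a rational $y$ that attains at least half of the relevant supremum in (2). The factors in (8) are then at least $\rho_g(L)/20$ and $\sigma_g(L)/60$, respectively. The revenue of a solution with the stated ratio therefore distinguishes YES from NO formulas.

In (a), $y$ is a constant and the reduction takes polynomial time. In (b), $L=(\log N)^{O(1)}$, so by Assumption 2 the reduction takes quasi-polynomial time. □

**Proof of Corollary 2.** A lower bound for one market also holds for many. All lower bounds below follow from Lemmas 8 and 9 with a constant $y$. In the first three cases we take $L=\lceil(\log_2K)^{1-\varepsilon'}\rceil$, with $\varepsilon'$ sufficiently small.

*Linear response.* In one market with a fixed assortment, revenue is a ratio of affine functions of $\mathbf x$. It is maximized at a vertex of the budget simplex, as in [23, Lemma 5]. It suffices to try all vertices and apply [21]. For many markets, $H_J(y)=Jy$ gives $\sigma_g(L)=L/J$. At $y=1$, the second factor in (8) is $\Omega(L/\log L)$.

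*Power response.* We have $\sigma_g(L)\le\sup_yg(Ly)/g(y)\le L^p$. Also $H_L(1)\le1/(1-2^{p-1})$. At $y=\zeta=1$, the first factor in (8) is $\Omega(L^p)$.

*Logarithmic response.* Here $g(z)\le\ln L+g(z/L)$. Lemma 1 and Theorem 1, with the $L$ of Section 4, give

$$\mathrm{OPT}\le\max\{1,\ln L\}\,\mathrm{OPT}(0)+\mathrm{OPT}(B/L)\le(\ln L+O(1))\,\mathrm{ALG},$$

since $\mathrm{ALG}\ge\mathrm{OPT}(0)$ by monotonicity. For the lower bound, $\ln(1+z)\le\sqrt z$ gives $H_L(y)\le4\sqrt y$. The first factor in (8) is therefore at least

$$\frac{\ln(Ly)}{(1+\zeta)(1+20\sqrt y)}.$$

For small constants $y,\zeta,\varepsilon'$ and large $K$, this exceeds $(1-\varepsilon/2)\ln\ln K$.

*Bounded response.* Lemma 1 gives $\mathrm{OPT}\le g(\infty)\,\mathrm{OPT}(0)$, so the best assortments without advertising have ratio $g(\infty)$. By dominated convergence, $\sum_{s\ge0}2^{-s}h(2^sy)\to0$ as $y\to0$. Choose small constants $y$ and $\zeta$, and then a large constant $L$. The first factor in (8) exceeds $g(\infty)-\varepsilon/2$, and the reduction takes polynomial time. □
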